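# The optimal number of Hamiltonian applications for black-box linear response in plane-wave basis sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbst and Sun recently reduced by about 40% the number of Hamiltonian applications needed to solve the Dyson equation of density-functional perturbation theory. We determine how far this count can be reduced by black-box solvers. Such a solver knows the $N$ occupied states, the kinetic energy and the kernel. It reaches the bounded, possibly non-local potential only through matrix-vector products, and all its other work is free. For stable ground states with a gap bounded below and a bounded volume per electron, the optimal deterministic worst-case count for a normalised residual $\tau=e^{-L}$ is
$$\Big(\frac32+o(1)\Big)\,N\,\frac{L}{\log L}\qquad(\tau\to0).$$
This holds uniformly over supercells of a cubic cell with $N\ge\log L$ and over cut-off energies above a constant times $L^{2/3}$. Randomised solvers obey the same law when $\log N=o(L)$. For the second-order energy the deterministic constant is $3/4$. Our hard examples have complex non-local potentials, and we claim optimality of the matching algorithm only for the count of Hamiltonian applications.

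**Keywords.** Density-functional perturbation theory, Dyson equation, Sternheimer equations, matrix-vector complexity, superlinear convergence

**MSC codes.** 65F10, 65Y20, 68Q17, 81Q15

## 1. Introduction

Phonon frequencies, polarisabilities and many other material properties are derivatives of the Kohn–Sham ground state. Density-functional perturbation theory (DFPT) [3] obtains them from the first-order change $\delta\rho$ of the density under a perturbing potential $v_0$. This change solves the Dyson equation
$$\mathcal E\,\delta\rho=\chi_0v_0,\qquad \mathcal E=1-\chi_0K,\tag{1.1}$$
where $K$ is the Hartree-exchange-correlation kernel. The susceptibility $\chi_0$ is applied by solving one Sternheimer equation for each of the $N$ occupied orbitals. In plane-wave codes the customary measure of cost is the number of times the Hamiltonian is applied to a vector [4, 9].

Herbst and Sun [9] solve (1.1) by inexact GMRES [14] and adapt the tolerance of every Sternheimer equation. They save about 40% of the Hamiltonian applications, observe superlinear convergence in this count, and suggest Krylov recycling as a next step. Write $L=\log(1/\tau)$ for a target accuracy $\tau$. If the inner and outer iterations both converge linearly, as in the heuristic of [9, Section 3.2], their count is of order $NL^2$. It is natural to ask how much of this is necessary. Can the factor $N$ be avoided, given that the equations share one Hamiltonian and only one density is wanted? How fast can superlinear convergence be?

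Our main result (Theorem 4.4) answers both questions for solvers that treat the potential as a black box. We consider stable, gapped ground states with a bounded, possibly non-local potential and a bounded volume per electron. On supercells of a cubic cell, the optimal deterministic worst-case count is $(\frac32+o(1))NL/\log L$, provided $N\ge\log L$ and the cut-off is at least $CL^{2/3}$. The constant $3/2$ is the exponent in Weyl's law. The lower bound (Theorem 3.5) covers every tolerance rule, block method and recycling scheme in this model. It already holds for a single application of $\chi_0$, so self-consistency costs nothing at leading order. In the upper bound (Theorem 4.3) the largest eigenvalue of $\mathcal E$ plays no role, and the gap $g$ enters only through an additive term of order $N\log^2(1/g)$.

Earlier work on cost mostly concerns particular algorithms. Tolerance schedules for a given outer iteration are studied in [15, 16]. For DFPT, nesting can be avoided by a variational formulation [8], small gaps can be treated by a Schur complement [4], and $O(N)$ perturbations can share $O(N)$ Sternheimer equations [10]. For one equation in a fixed cell, a factorial rate follows from the theory of conjugate gradients for compact perturbations of the identity [17], with constants that grow with the cell.

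Lower bounds on matrix-vector products go back to Nemirovsky and Yudin, see [12], and have recently been extended to randomised algorithms and more general spectra [5, 6]. They treat a single system, with the whole solution vector as output, over classes of matrices invariant under rotations. They therefore see neither the known kinetic energy nor the factor $N$. We know of no earlier lower bound for the response problem itself. The closest argument is that of Simchowitz, El Alaoui and Recht [13], who bound the cost of computing several eigenvectors. From it we borrow Gaussian conditioning and the idea of following a determinant. Our comparison of a volume with singular values is also related to Moret's analysis of GMRES [11].

Section 2 fixes the setting and the cost model. Section 3 proves the lower bound and Section 4 gives the matching algorithm. Randomised solvers are treated in Appendix A.

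## 2. Mathematical framework

### 2.1. The discretised Dyson equation

Let $\Omega$ be a periodic cell with reciprocal lattice $\mathbb L^*$ and plane waves $e_G(r)=|\Omega|^{-1/2}e^{\mathrm iG\cdot r}$. Orbitals lie in the complex space $\mathcal X$ spanned by the $e_G$ with $\frac12|G|^2\le E_{\rm cut}$. Densities and potentials lie in the space $\mathcal D$ of real trigonometric polynomials with frequencies $|G|_\infty\le2\sqrt{2E_{\rm cut}}$. Both spaces carry the $L^2(\Omega)$ norm. For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants.

The Hamiltonian on $\mathcal X$ is
$$H=T+W,\qquad Te_G=\tfrac12|G|^2e_G,\qquad W=W^{\mathsf H}.$$
Its eigenpairs are $(\epsilon_n,\phi_n)$ in increasing order, and the first $N$ have occupations $f_n\in(0,2]$. Let $P$ project onto the occupied orbitals and $Q$ onto their orthogonal complement in $\mathcal X$.

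On $(\operatorname{range}Q)^N$ we use the real inner product $\langle X,X'\rangle=\sum_n2f_n\operatorname{Re}\langle X_n,X_n'\rangle$ and define
$$(AX)_n=A_nX_n=(H-\epsilon_n)X_n,\qquad (Bv)_n=Q(v\phi_n).$$
Then $B^*X=\sum_n2f_n\operatorname{Re}(\overline{\phi_n}X_n)$, the Sternheimer equations read $AX=-Bv$, and by [4, eq. (30)]
$$\chi_0=\chi^P-B^*A^{-1}B.\tag{2.1}$$
Here $\chi^P$ is the explicit sum over pairs of occupied states. It is symmetric, with quadratic form
$$\langle v,\chi^Pv\rangle=\sum_{n,m\le N}\frac{f_n-f_m}{\epsilon_n-\epsilon_m}\,\big|\langle\phi_m,(v-\delta\epsilon_{\rm F})\phi_n\rangle\big|^2,$$
where $\delta\epsilon_{\rm F}$ is the shift of the Fermi level and the quotient is read as a derivative when $\epsilon_n=\epsilon_m$. We assume monotone smearing, so that $\chi^P\preceq0$. For an insulator at zero temperature, $\chi^P=0$.

The kernel $K$ is a symmetric operator on $\mathcal D$. With $\Sigma=-\chi_0\succeq0$, the eigenvalues of $\mathcal E$ are those of $1+\Sigma^{1/2}K\Sigma^{1/2}$ and are thus real.

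### 2.2. Problems, solvers and cost

Let $n(E)$ be the number of basis functions with $\frac12|G|^2\le E$. For $\nu\geq1$ and $g,\gamma\in(0,1]$, the class $\mathcal C(\nu,g,\gamma)$ consists of the problems satisfying:

1. $\|W\|\le1$ and $\epsilon_N\le1$;
2. $n(E)\le\nu NE^{3/2}$ for all $E\ge1$;
3. $\epsilon_{N+1}-\epsilon_N\ge g$;
4. every eigenvalue of $\mathcal E$ is at least $\gamma$.

The first condition fixes the units. The second bounds the volume per occupied orbital. The third is the gap that also appears in the error bound of [9]. The fourth expresses stability of the ground state, and holds with $\gamma=1$ whenever $K\succeq0$.

A *solver* is given the class parameters, the basis, $(\epsilon_n,f_n,\phi_n)_{n\le N}$, $\chi^P$, $K$ and $v_0$. It may request $Hy$ for adaptively chosen $y\in\mathcal X$, at unit cost. Between requests it may perform any measurable computation in exact arithmetic. Its output $x\in\mathcal D$ has *accuracy* $\tau$ if the true residual
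$$r(x)=\chi_0v_0-\mathcal Ex=\chi_0(v_0+Kx)-x$$
satisfies $\|r(x)\|\le\tau\|\chi_0\|\|v_0\|$.

We also consider solvers that return only an estimate $\widetilde J$ of $J=\langle v_0,\delta\rho\rangle$, which is twice the second-order energy. Accuracy $\tau$ then means $|\widetilde J-J|\le\tau\|\chi_0\|\|v_0\|^2$.

## 3. A lower bound for all black-box solvers

### 3.1. Why counting Sternheimer equations is not enough

One cannot simply multiply a lower bound for one linear system by $N$. A solver may apply $H$ to a combination of vectors from many equations. The right-hand sides contain the screened potential $v=v_0+K\delta\rho$, which depends on the unknown part of $H$. Finally, errors in the orbital responses might cancel in the density. Lemmas 3.2, 3.3 and 3.4 remove these three obstacles in turn.

### 3.2. A family of insulators

Fix an integer $k\ge1$, a number $0<\zeta\le1/26$, and a supercell
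$$\Omega=\prod_{i=1}^3[0,2\pi\ell_i),\qquad \ell_i\in\mathbb N,\qquad N=\ell_1\ell_2\ell_3,\tag{3.1}$$
with $N\ge1/\zeta$. Every half-open, axis-parallel unit cube contains exactly $N$ points of $\mathbb L^*$. Set
$$t=kN,\qquad\Lambda=\lceil C_0(k/\zeta)^{1/3}\rceil,\qquad M=N\Lambda^3,\qquad\mu=(140\Lambda^2)^{-\frac{k+1}{1-13\zeta}},$$
and $\omega=(N/|\Omega|)^{1/2}=(2\pi)^{-3/2}$. The absolute constant $C_0\ge5$ is fixed in Lemma 3.3. In particular $\Lambda\ge15$. We allow any $E_{\rm cut}\ge6\Lambda^2$.

The occupied orbitals are the $e_G$ with $G\in[-\frac12,\frac12)^3$, with $f_n=2$ and $\chi^P=0$. Let $Z$ be the $M$-dimensional span of the $e_G$ with $G\in[\Lambda,2\Lambda)^3$. For a Hermitian matrix $W_Z$ on $Z$, extended by zero, put
$$H=T-TP+W_Z,\qquad v_0(r)=2\cos(q\cdot r),\qquad q=(\Lambda+1)(1,1,1).\tag{3.2}$$
Let $K$ be either the Hartree kernel, with symbol $4\pi/|G|^2$ for $G\neq0$ and $0$ at $G=0$, or the zero operator. The ground-state density is constant. Thus $H$ is a self-consistent reduced Hartree–Fock Hamiltonian with the non-local external potential $W_Z-TP$. Only $W_Z$ is unknown to the solver.

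Write $A_Z=H|_Z$. For a function $u$, let $B_u$ be the $M\times N$ matrix whose columns are the projections of $u\phi_n$ onto $Z$. Let $\mathbb G_1=\mathbb L^*\cap[\Lambda-1,2\Lambda+1)^3$, and let $\mathcal D_1\subset\mathcal D$ consist of the functions with frequencies in $\pm\mathbb G_1$. Then $|\mathbb G_1|\le\frac32M$ and $\dim\mathcal D_1\le3M$. The matrix $B_{v_0}$ has orthonormal columns, and
$$\|B_u\|_F\le\omega\|u\|,\qquad\|B_u\|\le\|u\|_\infty,\qquad\omega\|v_0\|=\sqrt{2N}.\tag{3.3}$$

**Lemma 3.1.** *Let $\|W_Z\|\le1$.*

*(a) The problem lies in $\mathcal C(64,\frac18,1)$. Moreover $\|\chi_0\|\le1$ and $\Lambda^2\preceq A_Z\preceq7\Lambda^2$.*

*(b) There is a Fourier multiplier $\chi_{\rm free}$, independent of $W_Z$, such that*
$$\langle u,\chi_0u'\rangle=\langle u,\chi_{\rm free}u'\rangle-4\operatorname{Re}\operatorname{tr}\big(B_u^{\mathsf H}A_Z^{-1}B_{u'}\big).\tag{3.4}$$
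*Both $\chi_0$ and $K$ leave $\mathcal D_1$ and $\mathcal D_1^\perp$ invariant. On $\mathcal D_1$ their norms are at most $\Lambda^{-2}$ and $5\Lambda^{-2}$, respectively.*

*(c) The screened potential $v=v_0+K\delta\rho$ lies in the ball*
$$\mathcal V=\big\{u\in\mathcal D_1:\ \omega\|u-v_0\|\le\tfrac12\sqrt{\zeta N}\big\}.$$

*Proof.* (a) We have $\|TP\|\le\frac38$, and the occupied eigenvalues are zero. Every unoccupied plane wave has kinetic energy at least $\frac18$, and on $Z$ this energy lies in $[\frac32\Lambda^2,6\Lambda^2]$. Also $n(E)\le N(2\sqrt{2E}+1)^3\le64NE^{3/2}$ and $K\succeq0$. Since $\sum_n\|u\phi_n\|^2=\omega^2\|u\|^2$, (2.1) gives $\|\chi_0\|\le32\omega^2<1$.

(b) Split (2.1) into the contribution of $Z$ and that of the other unoccupied plane waves. The latter commutes with translations, which gives (3.4). Invariance follows because $B_u=0$ for $u\perp\mathcal D_1$. For $u\in\mathcal D_1$, every frequency of $u\phi_n$ has kinetic energy at least $\frac32(\Lambda-\frac32)^2\ge\Lambda^2$. Together with $A_Z\succeq\Lambda^2$ this gives $|\langle u,\chi_0u\rangle|\le4\omega^2\Lambda^{-2}\|u\|^2$. The symbol of $K$ on $\pm\mathbb G_1$ is at most $4\pi/(3(\Lambda-1)^2)\le5\Lambda^{-2}$.

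(c) Since $v_0\in\mathcal D_1$ and $v=(1-K\chi_0)^{-1}v_0$, we have $v\in\mathcal D_1$ and $\omega\|v-v_0\|\le10\Lambda^{-4}\sqrt{2N}\le\frac12\sqrt{\zeta N}$. ∎

### 3.3. Analysis of an arbitrary solver

Fix a deterministic solver making at most $t$ requests. If $\|W_Z\|>1$, its behaviour may be defined arbitrarily within this budget. Only the component of a request that lies in $Z$ and is orthogonal to the earlier such components yields new information. After orthonormalising and padding, we may assume that the requests are the orthonormal columns $y_1,\dots,y_t\in Z$ of a matrix $Y$. Put $P_Y^\perp=1-YY^{\mathsf H}$ on $Z$.

We draw $W_Z$ from the Gaussian unitary ensemble, with density proportional to $\exp(-\|W_Z\|_F^2/2\sigma^2)$ and $\sigma=1/(10\sqrt M)$. We use two standard facts.

- As $M\to\infty$, $\|W_Z\|$ converges in probability to $2\sigma\sqrt M=\frac15$ [1].
- Given the first $j$ answers, the compression of $W_Z$ to $\{y_1,\dots,y_j\}^\perp$ belongs to the Gaussian unitary ensemble with the same $\sigma$ (cf. [13]).

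The second fact follows by induction on $j$. Indeed, $W_Z$ is an isotropic Gaussian vector for the Frobenius inner product, and the answers reveal exactly its component orthogonal to $\{\Delta=\Delta^{\mathsf H}:\Delta y_1=\dots=\Delta y_j=0\}$.

The first lemma shows that every request adds a fixed factor to a volume, whatever the solver does. For $u\in\mathcal D_1$, let $P_u^\perp$ project onto $(\operatorname{range}B_u)^\perp$ in $Z$. Let $\operatorname{vol}(u)$ be the product of the $t$ singular values of $P_u^\perp A_ZY$.

**Lemma 3.2.** *For every fixed $u\in\mathcal D_1$,*
$$\mathbb P\big(\operatorname{vol}(u)\le20^{-t}\mu^{10}\big)\le\mu^{10M/3}.$$

*Proof.* By Gram–Schmidt, $\operatorname{vol}(u)=\prod_jd_j$, where $d_j$ is the distance from $A_Zy_j$ to
$$\operatorname{range}B_u+\operatorname{span}\{A_Zy_i:i<j\}.$$
Let $U_j\subset Z$ be the orthogonal complement of this space together with $y_1,\dots,y_j$ and $Ty_j$. It is determined by the first $j-1$ answers, and $\dim U_j\ge M-N-2t\ge m:=\lceil M/2\rceil$.

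The distance $d_j$ is at least the norm of the projection of $W_Zy_j$ onto $U_j$. Given the first $j-1$ answers, this projection has independent complex Gaussian coordinates of variance $\sigma^2$. Hence $d_j^2/\sigma^2$ dominates a Gamma variable of shape $m$. With $a=\lfloor m/2\rfloor$,
$$\mathbb E\big[d_j^{-2a}\mid\text{first }j-1\text{ answers}\big]\le\frac{\sigma^{-2a}}{(m-1)\cdots(m-a)}\le(\sigma^2M/4)^{-a}=20^{2a}.$$
Thus $\mathbb E\operatorname{vol}(u)^{-2a}\le20^{2at}$. Markov's inequality and $2a\ge M/3$ finish the proof. ∎

Let $X=A_Z^{-1}B_v$, where $v$ is the true screened potential. Up to sign, its columns are the components in $Z$ of the orbital responses. If $\operatorname{range}Y$ nearly contained most of $\operatorname{range}X$, the volume would collapse.

**Lemma 3.3.** *With probability at least $9/10$, we have $\|W_Z\|\le\frac12$ and $P_Y^\perp X$ has at least $\zeta N$ singular values of size at least $\mu$.*

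*Proof.* Choose a net in $\mathcal V$ of mesh $\mu\sqrt{\zeta N}/\omega$ with at most $(2/\mu)^{3M}$ points. By Lemma 3.2, all its points $u$ satisfy
$$\operatorname{vol}(u)>20^{-t}\mu^{10},\tag{3.5}$$
except with probability $(8\mu^{1/3})^M\le2^{-M}$. As $M\ge C_0^3$, we can fix $C_0$ so that (3.5) and $\|W_Z\|\le\frac12$ hold together with probability at least $9/10$. We work on this event.

By Lemma 3.1(c) there is a net point $u$ with $\omega\|u-v\|\le\mu\sqrt{\zeta N}$. Put $X_u=A_Z^{-1}B_u$. By (3.3),
$$\|X_u-X\|_F\le\mu\sqrt{\zeta N},\qquad\|B_u-B_{v_0}\|_F\le\tfrac12\sqrt{\zeta N}.$$
So at most $\zeta N$ singular values of the first difference exceed $\mu$, and at most $\zeta N$ of the second exceed $\frac12$.

Suppose the conclusion fails. Intersecting three subspaces of $\mathbb C^N$ gives one of dimension at least $(1-3\zeta)N$ whose unit vectors $w$ satisfy
$$\|B_uw\|\ge\tfrac12,\qquad\|P_Y^\perp X_uw\|\le2\mu.$$
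For such $w$, set $z=Y^{\mathsf H}X_uw$. Then $\|z\|\ge1/(14\Lambda^2)-2\mu\ge1/(15\Lambda^2)$, so the map $w\mapsto z$ is injective on this subspace. Since $P_u^\perp A_ZX_u=0$,
$$\|P_u^\perp A_ZYz\|=\|P_u^\perp A_ZP_Y^\perp X_uw\|\le14\Lambda^2\mu\le(7\Lambda^2)(30\Lambda^2\mu)\|z\|.$$
All singular values of $P_u^\perp A_ZY$ are at most $7\Lambda^2$, and $30\Lambda^2\mu<1$. The min-max principle gives
$$\operatorname{vol}(u)\le(7\Lambda^2)^t(30\Lambda^2\mu)^{(1-3\zeta)N}.$$
Combining this with (3.5) and $10\le10\zeta N$ yields
$$1<(140\Lambda^2)^{(k+1)N}\mu^{(1-13\zeta)N}=1,$$
a contradiction. ∎

We now turn the unresolved directions into an error in the density. The perturbation is built so that their contributions add coherently, which keeps the bound independent of $N$.

**Lemma 3.4.** *On the event of Lemma 3.3 there is a Hermitian $\Delta$ on $Z$ with $\|\Delta\|\le1$ and $\Delta Y=0$, such that the susceptibility $\chi_0^h$ belonging to $W_Z+h\Delta$ satisfies*
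$$\|(\chi_0^h-\chi_0)v\|\ge c\,h\,\mu\,\zeta\Lambda^{-4}\|v_0\|\qquad\text{for }0<h\le\tfrac12.$$

*Proof.* Let the columns of $S\in\mathbb C^{N\times s}$ be the orthonormal right singular vectors of $P_Y^\perp X$ with singular value at least $\mu$, so that $s\ge\zeta N$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{range}Y+\operatorname{range}X$ in $Z$. Let $\Pi'$ be the orthogonal projector onto $A_Z^{-1}\operatorname{range}\Pi$. The kernel of $\Pi'$ has dimension at most $t+N$. For $b\in Z$,
$$\|\Pi A_Z^{-1}b\|=\max_{0\ne z\in\operatorname{range}\Pi}\frac{|\langle A_Z^{-1}z,b\rangle|}{\|z\|}\ge\frac{\|\Pi'b\|}{7\Lambda^2}.\tag{3.6}$$

*Step 1: a test potential.* The functions $\psi_i=\sum_nS_{ni}\phi_n$ are orthonormal, and $\sum_i|\psi_i|^2\le N/|\Omega|$ pointwise. Put $u_G=e^{\mathrm iG\cdot r}$. For a unit vector $z\in Z$, the frequencies of $z\overline{\psi_i}$ lie in $\mathbb G_1$. Parseval's identity gives
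$$\sum_{G\in\mathbb G_1}\sum_{i=1}^s|\langle z,u_G\psi_i\rangle|^2=|\Omega|\int_\Omega|z|^2\sum_i|\psi_i|^2 .$$
The right side is at most $N$, and equals $s$ when $z$ is a plane wave. Sum over the plane-wave basis of $Z$ and subtract the sum over an orthonormal basis of $\ker\Pi'$. Since $\zeta\Lambda^3\ge125k$,
$$\sum_{G\in\mathbb G_1}\|\Pi'B_{u_G}S\|_F^2\ge Ms-(t+N)N\ge\tfrac12Ms.$$
Some term is therefore at least $s/3$. The real or imaginary part $u\in\mathcal D_1$ of that $u_G$ has $\|u\|_\infty\le1$ and $\|\Pi'B_uS\|_F^2\ge s/12$. By (3.3) and (3.6), the matrix $\Xi=\Pi A_Z^{-1}B_uS$ satisfies
$$\|\Xi\|\le1,\qquad\|\Xi\|_F^2\ge\frac{s}{588\Lambda^4}.\tag{3.7}$$

*Step 2: the perturbation.* Put $U=P_Y^\perp XS$. Its pseudoinverse satisfies $\|U^\dagger\|\le1/\mu$, $U^\dagger Y=0$ and $U^\dagger X=S^{\mathsf H}$. Define
$$\Delta=\mu\,\Xi U^\dagger+\mu\,(\Xi U^\dagger)^{\mathsf H}.$$
The range of $\Xi$ is orthogonal to those of $Y$, $X$ and $U$. Hence $\|\Delta\|\le1$, $\Delta Y=0$ and $\Delta X=\mu\,\Xi S^{\mathsf H}$.

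Let $A_h=A_Z+h\Delta$, so that $A_h\succeq\Lambda^2$. By (3.4) and the resolvent identity,
$$\langle u,(\chi_0^h-\chi_0)v\rangle=4h\operatorname{Re}\operatorname{tr}\big(B_u^{\mathsf H}A_h^{-1}\Delta X\big)=4h\mu\operatorname{Re}\operatorname{tr}\big((A_h^{-1}B_uS)^{\mathsf H}\Xi\big).$$
With $A_Z$ in place of $A_h$, the last trace equals $\|\Xi\|_F^2$. By (3.7),
$$\|(A_h^{-1}-A_Z^{-1})B_uS\|_F\le h\Lambda^{-4}\sqrt s\le\tfrac12\|\Xi\|_F.$$
It follows that
$$\langle u,(\chi_0^h-\chi_0)v\rangle\ge2h\mu\|\Xi\|_F^2\ge\frac{h\mu\zeta N}{294\Lambda^4}.$$
Since $\|u\|\|v_0\|\le CN$, the claim follows. ∎

These lemmas combine to give the lower bound.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $k\in\mathbb N$ and $0<\zeta\le1/26$. Take a supercell (3.1) with $N\ge1/\zeta$ and a cut-off $E_{\rm cut}\ge C(k/\zeta)^{2/3}$, and let $K$ be the Hartree kernel or zero. Put*
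$$\tau_k=(Ck/\zeta)^{-\frac23\cdot\frac{k+C}{1-13\zeta}}.$$
*For every solver using at most $kN$ Hamiltonian applications there is a problem (3.2) in $\mathcal C(64,\frac18,1)$, with $\|\chi_0\|\le1$, on which*

*(a) $\|r(x)\|>\tau_k\|v_0\|$, if the solver is deterministic and returns a density $x$;*

*(b) $|\widetilde J-J|>\tau_k^2\|v_0\|^2$, if the solver is deterministic and returns an estimate $\widetilde J$;*

*(c) $\|r(x)\|>\tau_kN^{-C}\|v_0\|$ with probability at least $3/4$, if the solver is randomised and returns a density $x$.*

*Proof.* For (a) and (b), fix any $W_Z$ in the event of Lemma 3.3. Adding a Hermitian matrix that annihilates $Y$ changes none of the answers, and hence does not change the output. Primes denote the quantities of the modified problem.

(a) Add $\frac12\Delta$ from Lemma 3.4. Since $\delta\rho=\chi_0v$ and $r(x)=\mathcal E(\delta\rho-x)$,
$$(\chi_0'-\chi_0)v=r'(\delta\rho)=r'(x)-\mathcal E'\mathcal E^{-1}r(x).$$
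The left side lies in $\mathcal D_1$, where $\|\mathcal E'\mathcal E^{-1}\|\le3$ by Lemma 3.1(b). Projecting onto $\mathcal D_1$ gives
$$\|r'(x)\|+3\|r(x)\|\ge c\mu\zeta\Lambda^{-4}\|v_0\|.$$
For $C$ large, one of the two residuals exceeds $\tau_k\|v_0\|$.

(b) Add $\frac12P_Y^\perp$. Then
$$A_Z^{-1}-A_Z'^{-1}=A_Z^{-1}\big(\tfrac12P_Y^\perp-\tfrac14P_Y^\perp A_Z'^{-1}P_Y^\perp\big)A_Z^{-1}\succeq\tfrac14A_Z^{-1}P_Y^\perp A_Z^{-1}.$$
So $\Theta=\chi_0'-\chi_0$ satisfies $0\preceq\Theta\preceq\Lambda^{-2}$ and $\langle v,\Theta v\rangle\ge\|P_Y^\perp X\|_F^2\ge\zeta N\mu^2$.

From $v_0=(1-K\chi_0)v=(1-K\chi_0')v'$ we obtain
$$J'-J=\langle v',\Theta v\rangle,\qquad v'-v=(1-K\chi_0')^{-1}K\Theta v.$$
Therefore
$$J'-J\ge\langle v,\Theta v\rangle-10\Lambda^{-2}\|\Theta v\|^2\ge\tfrac12\langle v,\Theta v\rangle\ge c\zeta\mu^2\|v_0\|^2.$$
The common output misses $J$ or $J'$ by at least half of this amount.

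Part (c) is proved in Appendix A. ∎

**Remark 3.6 (Application to the solver of Herbst and Sun).** A method with a stopping test is covered by interrupting it after $kN$ applications. On some problem it then either exceeds this budget or misses the accuracy $\tau_k$. The Schur complement of [4] uses a few extra low-lying bands. Supplying these does not help here, since all eigenpairs of (3.2) below $\Lambda^2$ are plane waves independent of $W_Z$.

Nor does the bound come from the cost of forming the right-hand side. For the Hartree kernel let $b=|q|^2v_0/(4\pi)$, so that $Kb=v_0$. Then $b-\mathcal Ex=r(x-b)$ and $\|b\|\le C\Lambda^2\|v_0\|$. After enlarging $C$, part (a) therefore also bounds $\|b-\mathcal Ex\|/\|b\|$ from below, with $b$ given for free.

## 4. A matching algorithm

We now return to an arbitrary cell and an arbitrary problem in $\mathcal C(\nu,g,\gamma)$. The algorithm first learns $H$ on a subspace shared by all orbitals. It then performs defect correction, in the manner of two-grid methods for equations of the second kind [2].

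### 4.1. A model Hamiltonian

Let $\mathcal S\subset\mathcal X$ contain the occupied orbitals, and suppose that $H$ is known on $\mathcal S$. In this section $\Pi$ projects onto the orthogonal complement of $\mathcal S$ in $\mathcal X$. Set
$$R=\Pi(1-W)\Pi,\qquad\theta=\max_{n\le N}\|A_n^{-1/2}RA_n^{-1/2}\|.$$
Then $0\preceq R\preceq2\Pi$. The model $H+R=T+(W-\Pi W\Pi)+\Pi$ is known completely, and a product with $R$ costs one Hamiltonian application.

**Lemma 4.1.** *For every $E\ge1$, a subspace $\mathcal S$ with $\theta\le10/E$ can be found, together with the action of $H$ on it, using at most $\nu N\big(E^{3/2}+C\log^2(8E/g)\big)$ Hamiltonian applications.*

*Proof.* Let $\Psi_a$ be the spectral projector of $H$ for $(-\infty,a]$. For $\lambda>2$ we have $\lambda-\epsilon_n\ge(\lambda+2)/4$. Extending $A_n^{-1}$ by zero, we get
$$A_n^{-1}\preceq g^{-1}\Psi_2+4(H+2)^{-1}\preceq g^{-1}\Psi_2+4(T+1)^{-1}.$$
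Suppose that $\mathcal S$ contains all basis functions of kinetic energy at most $E$, and that
$$\|\Pi\Psi_2\|^2\le g/E.\tag{4.1}$$
Then $\theta\le2\max_n\|\Pi A_n^{-1}\Pi\|\le10/E$.

We achieve (4.1) by subspace iteration. Let $p=\lceil\log_4(8E/g)\rceil$, $D=(T+2)^{-1}$, and
$$\Gamma=4(H+2)^{-1},\qquad\widetilde\Gamma=4\sum_{i=0}^{4p}(-DW)^iD.$$
Both operators have norm at most $4$, and $\|\Gamma-\widetilde\Gamma\|\le2^{1-4p}$. Hence
$$\|\Gamma^p-\widetilde\Gamma^p\|\le p4^{p-1}2^{1-4p}\le2^{-p}.$$

Let $P_0$ project onto the basis functions of kinetic energy at most $14$. Unit vectors in $\operatorname{range}\Psi_6$ have kinetic energy at most $7$, so $\Psi_6P_0\Psi_6\succeq\frac12\Psi_6$. Let $\psi\in\operatorname{range}\Psi_2$ be a unit vector. Since $\|\Gamma^{-p}\psi\|\le1$, there is $y\in\operatorname{range}P_0$ with $\Psi_6y=\Gamma^{-p}\psi$ and $\|y\|\le\sqrt2$. As $\|\Gamma(1-\Psi_6)\|\le\frac12$,
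$$\|\widetilde\Gamma^py-\psi\|\le\|(\widetilde\Gamma^p-\Gamma^p)y\|+\|\Gamma^p(1-\Psi_6)y\|\le2\sqrt2\,2^{-p}\le\sqrt{g/E}.$$
So (4.1) holds once $\mathcal S$ contains $\operatorname{range}(\widetilde\Gamma^pP_0)$. The total cost is at most $n(E)+(4p^2+1)\,n(14)$. ∎

### 4.2. Defect correction for the coupled equations

Let $R$ act on each component of $X$. For data $(F,w)$, consider the linear system
$$(A+R)X+Bv=F,\qquad x=\chi^Pv+B^*X,\qquad v=w+Kx\tag{4.2}$$
in the unknowns $(X,x,v)$. This is a response problem for the model Hamiltonian, so solving it requires no application of $H$.

**Lemma 4.2.** *For any $R\succeq0$, the system (4.2) has a unique solution, and*
$$\|A^{1/2}X\|\le\gamma^{-1}\big(\|A^{-1/2}F\|+\|\chi_0\|^{1/2}\|w\|\big).$$

*Proof.* For a solution, put $e^2=\langle X,AX\rangle-\langle v,\chi^Pv\rangle$. By (2.1) and Cauchy–Schwarz, $|\langle u,x\rangle|\le e\,\|\Sigma^{1/2}u\|$ for all $u\in\mathcal D$. Thus $x=\Sigma^{1/2}z$ for some $z$ with $\|z\|\le e$, and stability gives $\langle x,Kx\rangle\ge-(1-\gamma)e^2$.

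Pairing the first equation with $X$ yields
$$e^2+\langle X,RX\rangle+\langle x,Kx\rangle=\langle X,F\rangle-\langle x,w\rangle.$$
Hence $\gamma e^2\le e\,(\|A^{-1/2}F\|+\|\chi_0\|^{1/2}\|w\|)$, which is the estimate. Zero data force $e=0$, and then $X$, $x$ and $v$ vanish. The square system is therefore invertible. ∎

**Algorithm 1** (parameters $E\ge1$ and $j\ge0$).

1. Build $\mathcal S$ and $H+R$ by Lemma 4.1. Set $X^0=0$.
2. For $i=0,\dots,j$, let $(X^{i+1},x^{i+1},v^{i+1})$ solve (4.2) with data $(RX^i,v_0)$.
3. Return $x^{j+1}$.

**Theorem 4.3.** *On every problem in $\mathcal C(\nu,g,\gamma)$, Algorithm 1 uses at most*
$$N\big(j+\nu E^{3/2}+C\nu\log^2(8E/g)\big)$$
*Hamiltonian applications and has accuracy $(10/(\gamma E))^{j+1}$. With $N$ further applications it yields $J$ to accuracy $\gamma^{-1}(10/(\gamma E))^{2j+2}$.*

*Proof.* Each $RX^i$ with $i\ge1$ costs $N$ applications, which gives the count.

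Let $F^i=R(X^i-X^{i+1})$. Then $\|A^{-1/2}F^i\|\le\theta\|A^{1/2}(X^{i+1}-X^i)\|$. The first iterate solves (4.2) with data $(0,v_0)$. For $i\ge1$, the difference of iterates $i+1$ and $i$ solves it with data $(-F^{i-1},0)$. Lemma 4.2 and induction give
$$\|A^{-1/2}F^j\|\le(\theta/\gamma)^{j+1}\|\chi_0\|^{1/2}\|v_0\|.\tag{4.3}$$
Write $(X,x,v)$ for the last iterate. It satisfies $AX+Bv=F^j$, so
$$r(x)=\chi_0v-x=-B^*A^{-1}F^j.$$
Since $\|B^*A^{-1/2}\|^2\le\|\chi_0\|$, the first claim follows.

For $J$ we use the stationarity behind Wigner's $2n+1$ rule. Let $(X_\star,\delta\rho,v_\star)$ be the exact solution. By symmetry of $K$, $\chi^P$ and $A$,
$$\langle v_0,\delta\rho-x\rangle=\langle v,\delta\rho\rangle-\langle v_\star,x\rangle=\langle F^j,X_\star\rangle.$$
The estimate $\widetilde J=\langle v_0,x\rangle+\langle F^j,X\rangle$ costs $N$ more applications and has error $\langle F^j,X_\star-X\rangle$. Lemma 4.2 with $R=0$ bounds the modulus of this error by $\gamma^{-1}\|A^{-1/2}F^j\|^2$. Now apply (4.3). ∎

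### 4.3. The optimal count

Theorems 3.5 and 4.3 together give our main result.

**Theorem 4.4.** *Fix $\nu\ge64$, $0<g\le\frac18$ and $0<\gamma\le1$. For a supercell (3.1) and a cut-off $E_{\rm cut}$, let $N^{\rm opt}(\tau)$ be the smallest number of Hamiltonian applications with which a deterministic solver reaches accuracy $\tau$ on every problem in $\mathcal C(\nu,g,\gamma)$ having this cell, cut-off and $N$. Then, as $L=\log(1/\tau)\to\infty$,*
$$N^{\rm opt}(\tau)=\Big(\frac32+o(1)\Big)N\frac{L}{\log L},$$
*uniformly over $N\ge\log L$ and $E_{\rm cut}\ge CL^{2/3}$. For deterministic computation of $J$, the constant is $3/4$. For randomised solvers that compute the density with success probability at least $1/2$, the constant remains $3/2$ provided that $\log N=o(L)$.*

*Proof.* For the upper bound take $E=(L/\log^2L)^{2/3}$ and $j=\lceil L/\log(\gamma E/10)\rceil$ in Theorem 4.3. Then $j=(\frac32+o(1))L/\log L$, and the other terms are $o(L/\log L)$. For $J$, it suffices to take $j/2+O(1)$ steps.

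For the lower bound fix $0<a<\frac32$, and take $\zeta=1/\log L$ and $k=\lfloor aL/\log L\rfloor$. For large $L$ the hypotheses of Theorem 3.5 hold, and $\log(1/\tau_k)=(\frac23a+o(1))L$. Hence $\tau_k>\tau$, and also $\tau_kN^{-C}>\tau$ if $\log N=o(L)$. If $a<\frac34$, then $\tau_k^2>\tau$. Since $\|\chi_0\|\le1$ on the hard problems, $kN$ applications do not suffice in each of the three cases. ∎

**Remark 4.5 (Superlinear convergence).** Choose $\zeta=1/\log k$ in Theorem 3.5, and $E=(k/\log k)^{2/3}$ in Theorem 4.3. For the class of Theorem 4.4, the best deterministic worst-case accuracy after $k$ applications per orbital is then $k^{-(2/3+o(1))k}$, provided $N\ge\log k$ and $E_{\rm cut}\ge C(k\log k)^{2/3}$. Some condition on the cut-off is unavoidable, because $\dim\mathcal X\le\nu NE_{\rm cut}^{3/2}$ applications determine $H$.

**Remark 4.6 (Metals).** In a metal, $g$ shrinks and the largest eigenvalue of $\mathcal E$ grows with the cell. The latter does not enter Theorem 4.3. With $\nu$ and $\gamma$ fixed, the upper bound keeps the constant $3/2$ as long as $\log^2(1/g)=o(L/\log L)$.

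## 5. Conclusions

We have determined the leading term of the worst-case number of Hamiltonian applications for black-box linear response, under the assumptions of Theorem 4.4. The factor $N$ in the cost of the Herbst–Sun solver cannot be removed by deterministic recycling or block methods, although only one density is computed. The dependence on the tolerance can be lowered to $\frac32L/\log L$ per orbital and no further. Asking only for the second-order energy saves a factor of two.

The result has three limitations. First, the hard potentials are non-local and complex Hermitian. The error analysis of [9] covers such matrices, but our bound says nothing against methods that exploit locality, such as linear-scaling schemes [7]. Second, Algorithm 1 solves model problems whose cost is not counted. It shows that the lower bound is sharp, and we make no claim about its running time. Third, the constants are not optimised, and the asymptotic formula is not a prediction at $\tau=10^{-9}$. Whether the same count can be reached with inexpensive model solves remains open.

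## Appendix A. Proof of Theorem 3.5(c)

Fix the random choices of the solver, draw $W_Z$ as in Section 3.3, and condition on all $t$ answers. The output $x$ is then fixed, and
$$W_Z=\overline W+\sum_\alpha\xi_\alpha\Delta_\alpha.$$
Here $\overline W$ is fixed, and the $\Delta_\alpha$ form a Frobenius-orthonormal basis of the Hermitian matrices on $Z$ annihilating $Y$. The at most $M^2$ variables $\xi_\alpha$ are independent and $\mathcal N(0,\sigma^2)$. Let $d=\dim\mathcal D_1\le3M$. Let $\varphi_1(\xi),\dots,\varphi_d(\xi)$ be the coordinates, in an orthonormal basis, of the projection of $\delta\rho-x$ onto $\mathcal D_1$.

*Some partial derivative is not too small.* Differentiating the Dyson equation in a direction $\Delta$ gives $\mathcal E\,\partial_\Delta\delta\rho=(\partial_\Delta\chi_0)v$. On the event of Lemma 3.3, let $h\to0$ in Lemma 3.4. This gives a direction in the span of the $\Delta_\alpha$ with
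$$\|\Delta\|_F\le\sqrt M,\qquad\|\partial_\Delta\delta\rho\|\ge c\mu\zeta\Lambda^{-4}\|v_0\|.$$
The Jacobian of $\varphi$ has at most $3M^3$ entries, and both $\Lambda$ and $1/\zeta$ are at most $M$. So on this event some pair $(i,\alpha)$ satisfies
$$|\partial\varphi_i/\partial\xi_\alpha|\ge\beta:=\mu M^{-C_1},$$
with an absolute constant $C_1$.

*Anti-concentration.* Fix $(i,\alpha)$ and all variables except $\xi_\alpha$. Multiply the Dyson equation on $\mathcal D_1$ by $\det A_Z$. By (3.4) this gives a $d\times d$ system whose entries are polynomials in $\xi_\alpha$ of degree at most $M$. It is nonsingular wherever $\|W_Z\|\le1$. By Cramer's rule, $\varphi_i$ is there a rational function of degree at most $dM$. It is thus constant or takes each value at most $dM$ times.

By the change of variables formula, for any $\varepsilon>0$ the set of $\xi_\alpha$ with
$$\|W_Z\|\le\tfrac12,\qquad|\varphi_i|\le\varepsilon,\qquad|\partial\varphi_i/\partial\xi_\alpha|\ge\beta$$
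has Lebesgue measure at most $2\varepsilon dM/\beta$. The density of $\xi_\alpha$ is at most $1/\sigma$. Sum over $(i,\alpha)$ and average over the answers. The probability that the event of Lemma 3.3 occurs together with $\max_i|\varphi_i|\le\varepsilon$ is then at most
$$dM^2\cdot\frac{2\varepsilon dM}{\beta\sigma}\le\frac{\varepsilon M^{C_2}}{\mu},$$
with an absolute constant $C_2$.

*Conclusion.* Take $\varepsilon=\mu M^{-C_2}/10$. With probability at least $4/5$ we have $\|W_Z\|\le\frac12$ and $\max_i|\varphi_i|>\varepsilon$. Since $\|\mathcal E^{-1}\|\le2$ on $\mathcal D_1$, this implies $\|r(x)\|>\varepsilon/2$. For $C$ large,
$$\varepsilon/2\ge\tau_kN^{-C}\|v_0\|,$$
because $M=N\Lambda^3$ and $\|v_0\|=\sqrt{2N}/\omega$. The bound holds for every outcome of the solver's random choices. By Fubini's theorem there is a single $W_Z$ with $\|W_Z\|\le\frac12$ on which the randomised solver has such a residual with probability at least $3/4$. ∎
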